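# LOPSIDED MINORS AND GLOBAL FOLDS IN THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which principal minors can be negative in a matrix with the block property of Murthy, Parthasarathy, and Sriparna, and what shape this forces on the linear complementarity problem. We prove the following. (i) If such a matrix is irreducible, then the index sets of its positive principal minors form a lopsided family in the sense of Lawrence. In order $n$, the number of families that arise is $2^{\Theta(n^3)}$. (ii) A matrix has the block property if and only if piecewise linear changes of coordinates turn its complementarity map into $(|x_1|,\dots,|x_l|,x_{l+1},\dots,x_n)$ for some $l$. For general piecewise linear maps, a Lipschitzian inverse and an invariant number of preimages do not force this normal form. (iii) For an irreducible matrix with the block property, the signs of the principal minors decide whether the transpose has the property, and they give the degree of every signature conjugate. A by-product of (ii) is that matrices with the block property are Lipschitzian, as those authors conjectured.

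**Key words.** linear complementarity problem, principal pivoting, Lipschitzian matrices, lopsided sets, global folds

**AMS subject classifications.** 90C33, 15A15, 57Q40

## 1. Introduction.

For $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^t(Az+q)=0.\tag{1.1}$$

Denote its solution set by $S(q,A)$, and let $K(A)=\{q:S(q,A)\neq\emptyset\}$. The *complementarity map* of $A$ is $f_A(x)=x^+-Ax^-$, where $x^\pm=\max(\pm x,0)$. The assignment $x\mapsto x^-$ is a bijection from $f_A^{-1}(q)$ onto $S(q,A)$. Our general reference is [7].

Let $\bar n=\{1,\dots,n\}$. For $\alpha\subseteq\bar n$, let $\bar\alpha$ be its complement, and let $E_\alpha$ be the diagonal matrix with entries $-1$ on $\alpha$ and $1$ on $\bar\alpha$. On the orthant $O_\alpha=E_\alpha\mathbf R^n_+$ the map $f_A$ is given by a matrix $C_\alpha$ with $\det C_\alpha=\det A_{\alpha\alpha}$. We call $A$ *nondegenerate* if none of these minors vanishes. In that case put

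$$\sigma_A(\alpha)=\operatorname{sgn}\det A_{\alpha\alpha},\qquad L(A)=\{\alpha:\sigma_A(\alpha)=1\},$$

with $\sigma_A(\emptyset)=1$. Let $W_+$ and $W_-$ be the unions of the orthants $O_\alpha$ with $\sigma_A(\alpha)=1$ and $\sigma_A(\alpha)=-1$, respectively.

The principal pivotal transform (PPT) $M=\wp_\alpha(A)$ is obtained by exchanging $w_\alpha$ and $z_\alpha$ in the system $w=Az$. A pivot on one index $k$ gives

$$m_{kk}=\frac1{a_{kk}},\quad m_{kj}=-\frac{a_{kj}}{a_{kk}},\quad m_{ik}=\frac{a_{ik}}{a_{kk}},\quad m_{ij}=a_{ij}-\frac{a_{ik}a_{kj}}{a_{kk}}\qquad(i,j\ne k).\tag{1.2}$$

Write $\triangle$ for symmetric difference. For nondegenerate $A$ and $M=\wp_\alpha(A)$ we have the standard identities

$$\wp_\beta(M)=\wp_{\alpha\triangle\beta}(A),\qquad \sigma_M(\beta)=\sigma_A(\alpha)\sigma_A(\alpha\triangle\beta),\qquad f_A(x)=C_\alpha E_\alpha f_M(E_\alpha x).\tag{1.3}$$

A matrix is a $\boldsymbol P$-matrix ($\boldsymbol N$-matrix) if its nonempty principal minors are all positive (negative). It is a $\boldsymbol Z$-matrix if its off-diagonal entries are nonpositive. We have $A\in\boldsymbol Q$ when $K(A)=\mathbf R^n$, and $A\in\boldsymbol{Q_0}$ when $K(A)$ is convex. We call $A$ an *INS-matrix* if $S(q,A)$ has the same finite cardinality for all $q$ in the interior of $K(A)$. It is *Lipschitzian* if $q\mapsto S(q,A)$ is Lipschitz on $K(A)$ in the Hausdorff metric.

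Murthy, Parthasarathy, and Sriparna [16, 17] found a condition on the PPTs, the *block property* (B), which holds for all Lipschitzian matrices and all nondegenerate INS-matrices. They conjectured that it implies the Lipschitzian property. Stone [22] had proved that Lipschitzian matrices are nondegenerate INS-matrices and had conjectured the converse. Negative $\boldsymbol N$-matrices are Lipschitzian [9], and Lipschitzian $\boldsymbol Q$-matrices are $\boldsymbol P$-matrices [15]. The $\boldsymbol{Q_0}$ case is settled in [16, 18], and other special cases are treated in [14, 17].

The two basic examples, $\boldsymbol P$-matrices and negative $\boldsymbol N$-matrices, have the two extreme families $L(A)=2^{\bar n}$ and $L(A)=\{\emptyset\}$. The $3\times3$ matrix that closes [17] has neither. What lies between the extremes? Sign patterns of principal minors have been studied for symmetric matrices [5], but this question does not seem to have been raised. We show that $L(A)$ is *lopsided* whenever $A$ is irreducible and has property (B). Lawrence [11] introduced lopsided families for a different purpose, namely to describe which orthants a convex set can meet.

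Lopsidedness then determines the shape of $f_A$. By the theorem of Samelson, Thrall, and Wesler [20], $f_A$ is a homeomorphism exactly when $A\in\boldsymbol P$. We show that property (B) holds exactly when $f_A$ is equivalent to

$$\Phi_l(x)=(|x_1|,\dots,|x_l|,x_{l+1},\dots,x_n)$$

for some $l\ge 0$. Maps equivalent to $\Phi_1$ are the *global folds* known from the work of Ambrosetti and Prodi [1] and Berger and Podolak [4] on semilinear equations. Equivalence of LCPs under homeomorphisms was considered in [13] in connection with bifurcations. The normal form implies both conjectures above, but it says more than they do; see Example 4.5.

Section 2 reduces property (B) to the irreducible case. Section 3 deals with the signs of the minors, and section 4 with the normal form.

## 2. Results on irreducible matrices.

We begin with the definition from [17] and a special case of it.

DEFINITION 2.1. *For a matrix $M$, let $\gamma=\gamma(M)=\{i:m_{ii}<0\}$. A nondegenerate matrix $A$ has property* (B) *if, for every PPT $M$ of $A$ with $\gamma\ne\emptyset$, the matrix $M_{\gamma\gamma}$ is, after a principal rearrangement, a direct sum of entrywise negative $\boldsymbol N$-matrices. It has property* (B₁) *if there is never more than one summand.*

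Both properties pass to PPTs and to principal submatrices.

The digraph of $M$ has an arc $i\to j$ when $i\ne j$ and $m_{ij}\ne0$. We call $M$ *irreducible* if this digraph is strongly connected. If $M$ has property (B), call $i,j\in\gamma(M)$ *separated* when they belong to different summands.

LEMMA 2.2. *If $M$ has property* (B) *and $i,j$ are separated, then there is no directed path from $i$ to $j$.*

*Proof.* Among all counterexamples choose one whose path $i=k_0\to k_1\to\dots\to k_r=j$ is shortest. Then $r\ge2$, and

$$m_{k_sk_t}=0\quad\text{for } t\ge s+2.\tag{2.1}$$

By (1.2), (2.1), and $m_{ij}=m_{ji}=0$, a pivot on $i$ or on $j$ keeps $i,j$ separated and keeps every arc of the path. So the four matrices $\wp_\beta(M)$, $\beta\subseteq\{i,j\}$, are all shortest counterexamples.

Put $k=k_1$. Suppose one of the four has a negative $(k,k)$ entry. Its $(i,k)$ entry is nonzero, so $k$ lies in the summand of $i$. Then $k,j$ are separated and joined by a shorter path, which is impossible. Hence $\sigma_M(\beta\cup\{k\})=\sigma_M(\beta)$ for all $\beta\subseteq\{i,j\}$.

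By (1.3), $M'=\wp_{\{k\}}(M)$ has negative diagonal entries at $i$ and $j$ and a positive minor on $\{i,j\}$. Thus $i,j$ are separated in $M'$. By (1.2) and (2.1), $m'_{ik_2}=-m_{ik}m_{kk_2}/m_{kk}\ne0$, and the arcs $k_s\to k_{s+1}$ with $s\ge2$ survive. This is again a shorter counterexample. ∎

PROPOSITION 2.3. *An irreducible matrix with property* (B) *has property* (B₁). *Every matrix with property* (B) *has a principal rearrangement of the form*

$$\begin{bmatrix}U&*&*\\0&B_1\oplus\dots\oplus B_l&*\\0&0&V\end{bmatrix},\tag{2.2}$$

*where $U,V\in\boldsymbol P$, and each $B_s$ is irreducible, has property* (B₁), *and is not in $\boldsymbol P$. Any of the three diagonal blocks may be absent.*

*Proof.* By (1.2), a condition $A_{\delta\bar\delta}=0$ is preserved by pivots. Hence all PPTs of $A$ have the same reachability relation, and the first assertion follows from Lemma 2.2.

In general, principal minors factor over the strong components. Let $\delta_1,\dots,\delta_l$ be the components whose submatrices $B_s$ are not in $\boldsymbol P$. Choose $\alpha_s\subseteq\delta_s$ and $i_s\in\delta_s$ with $\sigma_A(\alpha_s\triangle\{i_s\})=-\sigma_A(\alpha_s)$. In $\wp_{\alpha_1\cup\dots\cup\alpha_l}(A)$ the indices $i_s$ have negative diagonal entries. They lie in different strong components, so they are pairwise separated. By Lemma 2.2, no path joins two different $\delta_s$.

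Let $\delta=\bigcup\delta_s$, let $\mu$ consist of the indices outside $\delta$ that can be reached from $\delta$, and let $\nu$ be the rest. There is no arc from $\mu$ to $\delta$, and none from $\delta\cup\mu$ to $\nu$. The order $\nu,\delta,\mu$ gives (2.2). ∎

The next result describes how the complementary cones overlap. The idea that facets between cones of opposite sign should bound $K(A)$ comes from Stone's study of INS-matrices [21].

PROPOSITION 2.4. *Suppose $A$ has property* (B₁). *Then $f_A$ is injective on $W_+$ and on $W_-$. If $A\notin\boldsymbol P$, it maps each of them homeomorphically onto $K(A)$.*

*Proof.* We prove injectivity by induction on $n$. The case $n=1$ is clear, so let $n\ge2$. Suppose $x\in O_\alpha$, $y\in O_\beta$, $\sigma_A(\alpha)=\sigma_A(\beta)$, and $f_A(x)=f_A(y)$. We first show that

$$\beta\ne\bar\alpha\ \Longrightarrow\ x=y.\tag{2.3}$$

By (1.3) we may take $\alpha=\emptyset$. Choose $j\notin\beta$ and let $\delta=\bar n\setminus\{j\}$. Since $x_j,y_j\ge0$, we have $f_{A_{\delta\delta}}(x_\delta)=f_{A_{\delta\delta}}(y_\delta)$. Induction gives $x_\delta=y_\delta$, and the $j$th equation gives $x_j=y_j$.

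Now suppose $\beta=\bar\alpha$ and $x\ne y$. After pivoting, $\alpha=\emptyset$ and $\det A>0$. The cone $\Gamma=\{z\ge0:Az\le0\}$ contains $-y\ne0$. We claim that

$$0\ne z\in\Gamma,\ (Az)_j=0\quad\Longrightarrow\quad a_{jj}<0\ \text{ and }\ e_j\in\Gamma,\tag{2.4}$$

where $e_j$ is the $j$th unit vector.

The points $-Az\in O_{\{j\}}$ and $-z\in O_{\bar n}$ are distinct and have the same image under $f_A$. So (2.3) forces $a_{jj}<0$. If column $j$ had a positive entry, there would be a largest $s\ge0$ with $z+se_j\in\Gamma$. Some $k$ would then satisfy $a_{kj}>0$ and $(A(z+se_j))_k=0$. By what was just proved, $a_{kk}<0$. But then (B₁) gives $a_{kj}<0$. This proves (2.4).

The same statement holds for the PPT $A^{-1}$ and its cone $\Gamma'=-A\Gamma$. An extreme ray of $\Gamma$ satisfies at least one defining inequality with equality. Interchanging $A$ and $A^{-1}$ if necessary, we obtain from (2.4) an index $j$ with $a_{jj}<0$ and $e_j\in\Gamma$.

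Let $k\ne j$. Applying (2.4) to $A^{-1}$ and $-Ae_j$ gives $e_k\in\Gamma'$. Applying it to $A$ and $-A^{-1}e_k$ gives $a_{mm}<0$ for all $m\ne k$. If $n\ge3$, there are two choices of $k$, so the whole diagonal of $A$ is negative. Then $A$ is an $\boldsymbol N$-matrix, contrary to $\det A>0$.

If $n=2$, take $j=1$ and $k=2$. From $-A^{-1}e_2\ge0$ we get $a_{12}\ge0$. So $\wp_{\{1\}}(A)$ has a negative diagonal and the entry $-a_{12}/a_{11}\ge0$, contrary to (B₁). Injectivity follows.

Finally, let $A\notin\boldsymbol P$. Call $q$ regular if it lies on the boundary of no cone $f_A(O_\alpha)$. For regular $q$, the sum of $\sigma_A(\alpha)$ over the cones containing $q$ is the degree of $f_A$, which is independent of $q$ [7, Chapter 6].

Some two adjacent orthants have opposite signs. Their images lie on the same side of a common facet, so they share a regular point. By injectivity this point has exactly one preimage of each sign, and the degree is zero. Hence $f_A(W_+)$ and $f_A(W_-)$ have the same regular points. Taking closures, both equal $K(A)$. The two inverse maps are continuous because they are linear on each of finitely many closed cones. ∎

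## 3. Lopsided minors.

For $\delta\subseteq\bar n$, a *$\delta$-face* is a family of the form $F=\{\alpha\triangle\beta:\beta\subseteq\delta\}$. Identifying $\alpha$ with the vertex of $[-1,1]^n$ in $O_\alpha$ makes $F$ the vertex set of a geometric face $[F]$. The *trace* of a family $L$ on $F$ is $\{\alpha\cap\delta:\alpha\in L\cap F\}\subseteq2^\delta$.

DEFINITION 3.1 (Lawrence [11]). *A family $L\subseteq2^{\bar n}$ is lopsided if, for every $\delta$, either $L$ contains a $\delta$-face or its complement contains a $\bar\delta$-face.*

The alternatives exclude each other, since every $\delta$-face meets every $\bar\delta$-face. We use three known facts.

**(L1)** $L$ is lopsided if and only if, for every $\delta$ and every $\delta$-face $F$, the family $L\cap F$ is invariant under $\alpha\mapsto\alpha\triangle\delta$ only when it is $\emptyset$ or $F$. This is Lawrence's total asymmetry criterion [11].

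**(L2)** If $L$ is lopsided, so are its complement and its traces. The number of sets $\delta$ such that $L$ contains a $\delta$-face is $|L|$. Any $\alpha,\beta\in L$ are joined within $L$ by $|\alpha\triangle\beta|$ changes of one index. See [3] and [6, section 3].

**(L3)** If $L$ is lopsided and nonempty, the cubical complex $\bigcup_{F\subseteq L}[F]$ is collapsible [6, section 4].

THEOREM 3.2. *If $A$ has property* (B₁), *and in particular if $A$ is irreducible and has property* (B), *then $L(A)$ is lopsided.*

*Proof.* We verify (L1). By (1.3), the signs on the $\delta$-face through $\alpha$ are, up to a common factor, those of the principal minors of $(\wp_\alpha(A))_{\delta\delta}$. This matrix has property (B₁). So it suffices to show that if $A$ has property (B₁) and $A\notin\boldsymbol P$, then $L(A)$ is not invariant under $\alpha\mapsto\bar\alpha$.

Suppose it is, so that $W_+=-W_+$. By Proposition 2.4,

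$$r=(f_A|_{W_+})^{-1}\circ f_A$$

is a continuous retraction of $\mathbf R^n$ onto $W_+$. By nondegeneracy it vanishes only at the origin. Remove from the Euclidean unit sphere a small open cap lying in the interior of an orthant of $W_-$. What remains is a topological closed ball $D$ containing all unit vectors of $W_+$.

The map $x\mapsto-r(x)/\|r(x)\|$ sends $D$ into $D\cap W_+$. By Brouwer's theorem it has a fixed point $x$. Then $x\in W_+$, so $r(x)=x$ and $x=-x$, a contradiction. ∎

Irreducibility cannot be dropped, as $-I$ of order 2 shows. For a general matrix with property (B), Proposition 2.3 expresses $\sigma_A$ as a product of lopsided sign patterns on disjoint sets of indices.

Let $X(A)$ be the collection of all $\delta$ for which $L(A)$ contains a $\delta$-face. By (1.3), this means that $(\wp_\alpha(A))_{\delta\delta}\in\boldsymbol P$ for some $\alpha$ with $\det A_{\alpha\alpha}>0$. Here the empty matrix counts as a $\boldsymbol P$-matrix.

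COROLLARY 3.3. *Suppose $A$ is irreducible and has property* (B). *Then*

(a) *$\delta\notin X(A)$ if and only if $(\wp_\alpha(A))_{\bar\delta\bar\delta}\in\boldsymbol P$ for some $\alpha$ with $\det A_{\alpha\alpha}<0$;*

(b) *some PPT of $A$ has a principal $\boldsymbol P$-submatrix of order $\lfloor n/2\rfloor$;*

(c) *$A$ has exactly $|X(A)|$ positive principal minors, counting the empty one;*

(d) *if $\det A>0$, then some principal rearrangement of $A$ has positive leading principal minors.*

*Proof.* Part (a) restates Definition 3.1, and (b) follows by taking $|\delta|=\lfloor n/2\rfloor$. Parts (c) and (d) follow from (L2), the latter by joining $\emptyset$ to $\bar n$. ∎

Although $A$ and $A^t$ have the same principal minors, property (B) need not pass from one to the other. The minors tell us exactly when it does.

THEOREM 3.4. *Suppose $A$ is irreducible and has property* (B). *Then $A^t$ has property* (B) *if and only if $L(A)$ is closed under taking subsets.*

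*Proof.* Put $\gamma_\alpha=\{i:\sigma_A(\alpha\triangle\{i\})\ne\sigma_A(\alpha)\}=\gamma(\wp_\alpha(A))$. We have $\wp_\alpha(A^t)=E_\alpha\wp_\alpha(A)^tE_\alpha$, as noted in [17]. By Proposition 2.3, $A^t$ therefore has property (B) if and only if

$$\gamma_\alpha\subseteq\alpha\quad\text{or}\quad\gamma_\alpha\subseteq\bar\alpha\qquad\text{for every }\alpha.\tag{3.1}$$

If $L=L(A)$ is closed under subsets, then $\gamma_\alpha\subseteq\bar\alpha$ for $\alpha\in L$, and $\gamma_\alpha\subseteq\alpha$ for $\alpha\notin L$.

Otherwise, choose a smallest $\alpha\in L$ that has a subset outside $L$. By minimality, some $\beta=\alpha\setminus\{i\}$ is not in $L$. Joining $\alpha$ to $\emptyset$ by (L2), we find $j\in\alpha$ with $\alpha\setminus\{j\}\in L$. Then $j\ne i$, and minimality gives $\beta\setminus\{j\}\in L$. So $\gamma_\beta$ contains both $i\notin\beta$ and $j\in\beta$, and (3.1) fails. ∎

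The converse of Theorem 3.2 is false: the matrix $\left[\begin{smallmatrix}-1&2\\2&-1\end{smallmatrix}\right]$ has $L(A)=\{\emptyset\}$ but lacks property (B). It does hold for $\boldsymbol Z$-matrices.

PROPOSITION 3.5. *For a nondegenerate $\boldsymbol Z$-matrix $A$, the following are equivalent:*

(a) *$A$ has property* (B₁);

(b) *$L(A)$ is lopsided;*

(c) *$L(A)$ is closed under taking subsets.*

*Proof.* A $\boldsymbol Z$-matrix with positive leading principal minors is a $\boldsymbol P$-matrix and has a nonnegative inverse [8]. Hence (b) implies (c), by (L2). Theorem 3.2 shows that (a) implies (b).

Assume (c), and let $M=\wp_\alpha(A)$ and $\gamma=\gamma(M)$. As above, $\gamma\subseteq\bar\alpha$ if $\alpha\in L(A)$, and $\gamma\subseteq\alpha$ otherwise. In both cases (c) gives $\sigma_A(\alpha\triangle\beta)=-\sigma_A(\alpha)$ for all nonempty $\beta\subseteq\gamma$. So $M_{\gamma\gamma}$ is an $\boldsymbol N$-matrix, and in particular has no zero entry.

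Take distinct $i,j\in\gamma$ and put $\tau=\alpha\setminus\{i,j\}$. Then $\tau\in L(A)$, so $A_{\tau\tau}^{-1}\ge0$. Therefore the $\{i,j\}$ block $T$ of $\wp_\tau(A)$ is a $\boldsymbol Z$-matrix. The $\{i,j\}$ block of $M$ is $T$ or $T^{-1}$, and its determinant is negative. In either case $m_{ij}\le0$, and hence $m_{ij}<0$. ∎

THEOREM 3.6. *Let $s(n)$ be the number of families $L(A)$, where $A$ ranges over the irreducible $n\times n$ matrices with property* (B). *As $n\to\infty$,*

$$\left(\tfrac1{16}-o(1)\right)n^3\le\log_2s(n)\le n^3.$$

*Proof.* By Warren's theorem [23], $k\ge N$ real polynomials of degree at most $d$ in $N$ variables have at most $(4edk/N)^N$ strict sign patterns. Take $k=2^n-1$, $N=n^2$, and $d=n$. This gives the upper bound for $n\ge11$.

Let $m=\lfloor n/2\rfloor$, and let $p$ be a polynomial of degree at most two with no zero on $\{0,1\}^m$. Such polynomials have $2^{(1/2+o(1))m^3}$ sign patterns on $\{0,1\}^m$ [2]. Let $u(\alpha)\in\{0,1\}^m$ be the indicator vector of $\alpha\cap\{1,\dots,m\}$, and let $J$ be the matrix of ones.

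Choose $R\in\mathbf R^{n\times n}$ so that the entries of $R_{\alpha\alpha}$ sum to $p(u(\alpha))$ whenever $|\alpha|=m$. The linear terms of $p$ go on the diagonal, and a multiple of $J$ supplies the constant term. Put $A=I-J/m+\varepsilon R$. In order $m$, the adjugate of $I-J/m$ is $J/m$. Hence

$$\det A_{\alpha\alpha}=\begin{cases}1-|\alpha|/m+O(\varepsilon),&|\alpha|\ne m,\\ \varepsilon\,p(u(\alpha))/m+O(\varepsilon^2),&|\alpha|=m.\end{cases}$$

For small $\varepsilon>0$, the matrix $A$ is nondegenerate, its off-diagonal entries are negative, and $L(A)$ is closed under subsets. So $A$ is irreducible, and it has property (B) by Proposition 3.5. Every point of $\{0,1\}^m$ equals $u(\alpha)$ for some $\alpha$ of size $m$. Thus $L(A)$ determines the sign pattern of $p$. ∎

Every family closed under subsets is lopsided [3], and there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ of these. So most lopsided families do not occur. We do not know an exact description of those that do.

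## 4. Global folds.

We now pass from the signs of the minors to the map $f_A$.

DEFINITION 4.1. *A continuous map of $\mathbf R^n$ to itself is conewise linear if it is linear on each of finitely many polyhedral cones covering $\mathbf R^n$.*

Such maps are Lipschitz, and the conewise linear homeomorphisms form a group. Let $\Sigma$ be the boundary of $[-1,1]^n$. A piecewise linear (PL) homeomorphism of $\Sigma$ extends by positive homogeneity to a conewise linear homeomorphism of $\mathbf R^n$.

We use the following facts of PL topology [19, Chapters 1–3].

- The link of a point in a polyhedron is a PL invariant.
- A PL homeomorphism between the boundaries of two PL balls extends to the balls.
- A compact collapsible PL manifold is a PL ball (Whitehead).
- The closure of the complement of a PL $d$-ball in a PL $d$-sphere is a PL $d$-ball (Newman).

When $L$ can be ordered as a partial shelling of the cross-polytope, the next lemma follows from the shelling. Not every lopsided family can be so ordered [6], and we use (L3) instead.

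LEMMA 4.2. *Let $L\subseteq2^{\bar n}$ be lopsided, with $\emptyset\ne L\ne2^{\bar n}$, and let $W(L)=\bigcup_{\alpha\in L}O_\alpha$. Then $N=W(L)\cap\Sigma$ is a PL $(n-1)$-ball.*

*Proof.* We use induction on $n$. For $n=1$ the set $N$ is a point.

Let $x\in N$ and $\delta=\{i:x_i=0\}$, so that $\delta\ne\bar n$. The sets $\alpha$ with $x\in O_\alpha$ form a $\delta$-face. Let $L'$ be the trace of $L$ on it. Near $x$, the set $N$ coincides with $W(L')\times\partial[-1,1]^{\bar\delta}$. By (L2) and induction, $W(L')$ is either $\mathbf R^\delta$ or the cone over a PL $(|\delta|-1)$-ball. Hence $N$ is a compact PL $(n-1)$-manifold with boundary.

Call a proper face $F$ *mixed* if it meets both $L$ and its complement. If $F$ is mixed and has dimension $k$, then $N\cap\partial[F]$ is a PL $(k-1)$-ball by induction. The set $N\cap[F]$ is the cone over this ball from the center of $[F]$. So it is a $k$-ball that collapses onto $N\cap\partial[F]$.

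Carry out these collapses in order of decreasing dimension. This is legitimate because no mixed face lies in a face contained in $L$. What remains is $\bigcup_{F\subseteq L}[F]$, which is collapsible by (L3). Whitehead's theorem completes the proof. ∎

THEOREM 4.3. *For $A\in\mathbf R^{n\times n}$, the following are equivalent:*

(a) *$A$ has property* (B);

(b) *$f_A=h\circ\Phi_l\circ g$ for some $l$ and some conewise linear homeomorphisms $g,h$ of $\mathbf R^n$;*

(c) *$f_A=h\circ\Phi_l\circ g$ for some $l$ and some homeomorphisms $g,h$ of $\mathbf R^n$.*

*In this case $l$ is the number of irreducible diagonal blocks of $A$ that are not $\boldsymbol P$-matrices.*

*Proof.* (a) ⇒ (b). Suppose first that $A$ has property (B₁) and $A\notin\boldsymbol P$. By Theorem 3.2 and Lemma 4.2, $W_+\cap\Sigma$ is a PL $(n-1)$-ball. By Proposition 2.4, $f_A$ is a PL homeomorphism of $W_+$ onto $K(A)$ fixing the origin. Comparing links of the origin, we see that $K(A)\cap\Sigma$ is also a PL $(n-1)$-ball.

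Let $H=\{x:x_1\ge0\}$, and choose a PL homeomorphism of $H\cap\Sigma$ onto $K(A)\cap\Sigma$. By Newman's theorem the closures of the two complements are balls, so it extends to $\Sigma$. We obtain a conewise linear homeomorphism $h$ with $h(H)=K(A)$.

The map $h^{-1}\circ f_A$ takes each of $W_+$ and $W_-$ homeomorphically onto $H$. Both sets have boundary $W_+\cap W_-$. By invariance of domain, this boundary is mapped onto $\partial H$. Therefore

$$g=h^{-1}\circ f_A\ \text{ on }W_+,\qquad g=E_{\{1\}}\circ h^{-1}\circ f_A\ \text{ on }W_-\tag{4.1}$$

defines a conewise linear homeomorphism, and $f_A=h\circ\Phi_1\circ g$.

In general, write $A$ in the form (2.2), with index sets $\nu,\delta,\mu$. Define

$$g_0(x)=\big(f_A(x)_\nu,\ x_\delta,\ x_\mu\big),\qquad h_0(y)=\big(y_\nu,\ y_\delta-A_{\delta\mu}y_\mu^-,\ f_V(y_\mu)\big).$$

Here $f_A(x)_\nu$ is $f_U(x_\nu)$ plus a function of $(x_\delta,x_\mu)$. Since $f_U$ and $f_V$ are homeomorphisms [20], $g_0$ and $h_0$ are conewise linear homeomorphisms. Moreover,

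$$f_A=h_0\circ(\mathrm{id}\times f_{B_1}\times\dots\times f_{B_l}\times\mathrm{id})\circ g_0.$$

Apply the first case to each $B_s$ and permute coordinates to get (b).

The implication (b) ⇒ (c) is trivial.

(c) ⇒ (a). The fibers of $f_A$ are finite, so no $C_\alpha$ is singular. Every interior point of $K(A)=h(\mathbf R^l_+\times\mathbf R^{n-l})$ has exactly $2^l$ preimages. Thus $A$ is a nondegenerate INS-matrix, and it has property (B) by [17, Theorem 3.2]. The count $2^l$ also shows that $l$ is unique. ∎

In particular, suppose $A$ is irreducible, has property (B), and is not in $\boldsymbol P$. Then a bi-Lipschitz homeomorphism of $\mathbf R^n$ carries the sets of $q$ with two, one, and no solutions onto $\{x_1>0\}$, $\{x_1=0\}$, and $\{x_1<0\}$.

COROLLARY 4.4. *Property* (B), *the Lipschitzian property, and being a nondegenerate INS-matrix are equivalent. For a symmetric matrix with these properties, $l$ is the number of negative eigenvalues.*

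*Proof.* Each of the last two properties implies (B) by [16, 17]. If (B) holds, we have just seen that $A$ is nondegenerate INS. Also, for $q\in K(A)$,

$$S(q,A)=\big\{\big(g^{-1}(E_\alpha h^{-1}(q))\big)^-:\ \alpha\subseteq\{1,\dots,l\}\big\}.$$

Each of these $2^l$ functions of $q$ is Lipschitz, so $A$ is Lipschitzian.

A symmetric $A$ is the direct sum of its irreducible blocks, and the blocks in $\boldsymbol P$ are positive definite. For any other block $B_s$, Theorem 3.4 shows that $L(B_s)$ is closed under subsets. Hence $\det B_s<0$, and the leading principal minors, starting from the empty one, change sign exactly once. By Jacobi's rule, $B_s$ has exactly one negative eigenvalue. ∎

One might expect the normal form to follow from the Lipschitzian and INS properties by general topology alone. It does not.

*Example* 4.5. Mazur [12] constructed a compact contractible PL 4-manifold $Y$ whose boundary is not simply connected and whose double is the PL 4-sphere. So for $n=5$ we may write $\Sigma=Y\cup Y'$, with a PL involution $\tau$ that exchanges $Y$ and $Y'$ and fixes exactly $Y\cap Y'=\partial Y$. Extend $\tau$ homogeneously. Let $f$ be the identity on the cone over $Y$, and let it be $\tau$ on the cone over $Y'$.

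Then $f$ is conewise linear, and $f^{-1}(q)=\{q,\tau(q)\}$ for $q$ in its range. So $f^{-1}$ is Lipschitzian, and each interior point of the range has two preimages. If $f$ were equivalent to $\Phi_l$, then $l=1$. The set of points with one preimage, which is the cone over $\partial Y$, would then be homeomorphic to $\mathbf R^4$. This is impossible, because that cone without its apex is not simply connected. By Theorem 4.3, $f$ is not equivalent to any complementarity map, since the matrix of such a map would be nondegenerate INS.

The normal form also gives information about matrices without property (B). Kojima and Saigal [10] showed that $\boldsymbol N$-matrices with a positive entry are in $\boldsymbol Q$. The nontrivial signature conjugates $E_\delta AE_\delta$ of a negative $\boldsymbol N$-matrix are of this kind. They correspond to $X(A)=\{\emptyset\}$ in the next theorem.

THEOREM 4.6. *Suppose $A$ is irreducible and has property* (B). *For $\delta\subseteq\bar n$, the complementarity map of $E_\delta AE_\delta$ has degree $1$, $0$, or $-1$ according as both, exactly one, or neither of $\delta,\bar\delta$ belongs to $X(A)$. In the first and last cases, $E_\delta AE_\delta\in\boldsymbol Q$.*

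*Proof.* The case $A\in\boldsymbol P$ is clear, so let $A\notin\boldsymbol P$. If $\delta$ is $\emptyset$ or $\bar n$, the claim is that $f_A$ has degree zero, which was shown in the proof of Proposition 2.4.

Otherwise write $x=u+v$, with $u$ and $v$ in the coordinate subspaces $\mathbf R^\delta$ and $\mathbf R^{\bar\delta}$. The required degree is that of

$$\Psi(x)=E_\delta f_{E_\delta AE_\delta}(E_\delta x)=f_A(v)-f_A(-u).$$

This map vanishes only at the origin, and its degree is unchanged by positively homogeneous homotopies with the same property. By the definition of $X(A)$ and Theorem 3.2, every $\beta\subseteq\bar n$ satisfies

$$\beta\in X(A)\Rightarrow\mathbf R^\beta\subseteq W_+,\qquad\bar\beta\notin X(A)\Rightarrow\mathbf R^\beta\subseteq W_-.$$

Take $g$ and $h$ as in (4.1).

If $\delta,\bar\delta\in X(A)$, then $f_A$ agrees on both subspaces with the homeomorphism $G=h\circ g$. The homotopy $G(v+tu)-G((t-1)u)$, $0\le t\le1$, vanishes only at $x=0$ and joins $\Psi$ to $G$. Since $G$ is the identity on $\mathbf R^n_+$, its degree is $1$.

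If $\delta,\bar\delta\notin X(A)$, the same argument applies to $G=h\circ E_{\{1\}}\circ g$, whose degree is $-1$.

In the remaining case we may assume $\delta\in X(A)$ and $\bar\delta\notin X(A)$, because $E_{\bar\delta}=-E_\delta$. Then $\mathbf R^\delta\subseteq W_+\cap W_-$. Hence $a=h^{-1}(f_A(v))\in H$ and $b=h^{-1}(f_A(-u))\in\partial H$. Consider the homotopy

$$h\big((1-t)a+t\|v\|e_1\big)-h\big((1-t)b-t\|u\|e_1\big),\qquad0\le t\le1.$$

For $t>0$ and $x\ne0$, the two arguments of $h$ have different first coordinates, so the expression is nonzero. At $t=1$ its image lies in a cone generated by two vectors. Since $n\ge2$, this map is not onto, and the degree is $0$.

A map of nonzero degree is onto, which gives the last assertion. ∎

We end with the matrix whose status was left open in [17].

*Example* 4.7. The matrix

$$A=\begin{bmatrix}-1&-2&-2\\-2&-1&1\\1&0&1\end{bmatrix}$$

is irreducible and has property (B) [17, Example 3.5]. Here

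$$L(A)=\{\emptyset,\{3\},\{1,3\}\},\qquad X(A)=\{\emptyset,\{1\},\{3\}\}.$$

By Theorem 4.3 and Corollary 4.4, $f_A$ is a global fold and $A$ is Lipschitzian. The set $K(A)$ is the union of the three cones indexed by $L(A)$. It is not convex, since it contains $(0,0,1)^t$ and $(2,-1,-1)^t$ but not their sum. Since $\{1,3\}\in L(A)$ and $\{1\}\notin L(A)$, Theorem 3.4 shows that $A^t$ is not Lipschitzian. By Theorem 4.6, $E_{\{2\}}AE_{\{2\}}$ is a $\boldsymbol Q$-matrix of degree $-1$.
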